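\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath,amsthm}

\renewcommand{\Re}{\mathrm{Re}\,}

\title{An Elementary Proof of Sharp Local Optimality for the
  Two-Mass-Spring Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of choosing a second-order controller that makes the
normalized two-mass-spring system decay as fast as possible. Henrion and
Overton proved by nonsmooth variational analysis that the controller placing
all six closed-loop poles at $-\sqrt{15}/5$ is a sharp local minimizer of the
abscissa: under small perturbations of the controller, real or complex, the
abscissa increases at least linearly. We give a short proof of this theorem
that uses only Vi\`ete's formulas and the continuity of polynomial roots. The
same estimates determine the supremum of the admissible growth constants in the
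Euclidean norm.
\end{abstract}

\section{Problem Statement}

Two unit masses are joined by a spring of unit stiffness. A force acts on one
of them and the position of the other is measured. This benchmark plant
\cite{WB} has transfer function $1/(s^4+2s^2)$. If the loop is closed with a
second-order controller $y(s)/x(s)$, where
\[
x(s)=x_0+x_1s+s^2, \qquad y(s)=y_0+y_1s+y_2s^2,
\]
then the poles are the roots of
\begin{equation}\label{pdef}
p(x,y)(s)=(s^4+2s^2)x(s)+y(s).
\end{equation}
The abscissa $\alpha(p)$ of a polynomial $p$ is the largest real part of a root
of $p$. The fastest asymptotic decay is obtained by minimizing $\alpha(p(x,y))$
over the five controller coefficients. As in \cite{HO}, these are allowed to be
complex.

Henrion and Overton \cite{HO} found a controller for which all the poles
coincide, and showed that the abscissa grows at least linearly near it. Their
proof, modeled on \cite{BHLO}, rests on the subdifferential regularity of the
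abscissa, formulas for its subdifferential and horizon subdifferential
\cite{BO}, a nonsmooth chain rule, and a subdifferential test for sharp minima.
Part of this theory was later simplified by means of the Gauss--Lucas theorem
\cite{BLO}. Our proof uses none of it.

Section \ref{second} recalls the controller. Section \ref{locopt} states the
theorem and contains its entire proof. Section \ref{constant} is a supplement
that computes the best growth constant, and Section \ref{conclusions} discusses
related work and global optimality.

\section{Second-Order Controller Design}\label{second}

Multiplying out (\ref{pdef}) gives
\begin{equation}\label{expanded}
p(x,y)(s)=s^6+x_1s^5+(x_0+2)s^4+2x_1s^3+(2x_0+y_2)s^2+y_1s+y_0 .
\end{equation}
Thus a monic polynomial of degree six is a closed-loop polynomial exactly when
\emph{its coefficient of $s^3$ is twice its coefficient of $s^5$}. Put
\[
c=\frac{\sqrt{15}}{5}, \qquad\mbox{so that}\qquad c^2=\frac35 .
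\]
Since $20c^3=12c$, the polynomial $(s+c)^6$ has this property. It equals
$p(x^*,y^*)$ for the controller of \cite{HO},
\begin{equation}\label{star}
x_0^*=7,\quad x_1^*=\frac{6\sqrt{15}}{5},\quad y_0^*=\frac{27}{125},\quad
y_1^*=\frac{54\sqrt{15}}{125},\quad y_2^*=-\frac{43}{5}.
\end{equation}
We record the deviation of another controller from this one in the vector
\[
d=[x_0-x_0^*,\ x_1-x_1^*,\ y_0-y_0^*,\ y_1-y_1^*,\ y_2-y_2^*]\in\mathbb{C}^5,
\]
and write $\|d\|$ for its Euclidean norm.

\section{Local Optimality Certificate}\label{locopt}

A perturbation of the controller scatters the sixfold pole. The idea is to
compare both $\|d\|$ and the change in the abscissa with a single quantity, the
sum of the squared distances by which the poles move.

\medskip

{\bf Theorem} (Henrion and Overton \cite{HO})
\emph{There is a constant $\tau>0$ such that
\begin{equation}\label{sharp}
\alpha(p(x,y))\ \geq\ \alpha(p(x^*,y^*))+\tau\|d\|
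\end{equation}
for all sufficiently small $d\in\mathbb{C}^5$. In particular, the controller
(\ref{star}) is a strict local minimizer of the abscissa.}

\medskip

To prove this, set $t=s+c$ and write
\[
p(x,y)(s)=t^6+a_1t^5+\cdots+a_6=\prod_{j=1}^6(t-t_j).
\]
Define
\[
u_j=\Re t_j,\qquad \delta=\max_j u_j,\qquad
\rho=\Big(\sum_j|t_j|^2\Big)^{1/2},
\]
so that (\ref{sharp}) reads $\delta\geq\tau\|d\|$. The roots of a monic
polynomial depend continuously on its coefficients, so $\rho\to0$ as $d\to0$,
and we may assume $\rho\leq1$. By $O(\rho^k)$ we mean a quantity of modulus at
most an absolute constant times $\rho^k$.

The coefficients of $s^5$ and $s^3$ in $p(x,y)$ are $6c+a_1$ and
$20c^3+10c^2a_1+4ca_2+a_3$. The second is twice the first, and $c^2=3/5$, so
\begin{equation}\label{relation}
4a_1+4ca_2+a_3=0 .
\end{equation}

We first bound $\|d\|$ from above. Vi\`ete's formulas give $a_k=O(\rho^k)$, and
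(\ref{relation}) improves the first of these bounds to $a_1=O(\rho^2)$. Hence
every $a_k$ is $O(\rho^2)$. Moreover, $d$ is a fixed linear function of the
$a_k$, because $x-x^*$ and $y-y^*$ are the quotient and remainder when
$\sum_k a_k(s+c)^{6-k}$ is divided by $s^4+2s^2$. So there is a constant $K>0$
with
\begin{equation}\label{upper}
\|d\|\ \leq\ K\rho^2 .
\end{equation}

We now bound $\delta$ from below. Since $\sum t_j=-a_1$ and
$\sum t_j^2=a_1^2-2a_2$, relation (\ref{relation}) gives
\[
\sum_j(2t_j+ct_j^2)=ca_1^2+\tfrac12a_3=O(\rho^3).
\]
Take real parts and add $c\rho^2$ to both sides. Because
$\Re(t_j^2)+|t_j|^2=2u_j^2$, the result is
\begin{equation}\label{key}
\sum_j 2(1+cu_j)\,u_j=c\rho^2+O(\rho^3).
\end{equation}
The weights $2(1+cu_j)$ are at least $2(1-c)>0$, and their sum is $12+O(\rho)$.
The largest of the $u_j$ is at least their weighted average, so
\begin{equation}\label{lower}
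\delta\ \geq\ \frac{c}{12}\rho^2+O(\rho^3).
\end{equation}

For small $d$, inequalities (\ref{lower}) and (\ref{upper}) give
$\delta\geq\frac{c}{13}\rho^2\geq\frac{c}{13K}\|d\|$, which is
(\ref{sharp}). \qed

\section{Growth Constant and Fragility}\label{constant}

One more term in the estimate of $d$ shows how large $\tau$ can be. The
division
\[
t^4-ct^5=(s^4+2s^2)(-2-cs)+\frac{18}{125}+\frac{3c}{5}s+4s^2
\]
shows that $[a_1,\ldots,a_6]=[-c,1,0,0,0,0]$ corresponds to $d=v$, where
\[
v=\Big[-2,\ -c,\ \frac{18}{125},\ \frac{3c}{5},\ 4\Big].
\]

\medskip

{\bf Proposition}
\emph{Let $\tau^*=c/(6\|v\|)\approx0.02828$. If $0<\tau<\tau^*$, then
(\ref{sharp}) holds for all complex $d$ in a neighborhood of $0$ depending on
$\tau$. If $\tau>\tau^*$, then (\ref{sharp}) fails for some arbitrarily small
real $d$.}

\medskip

Indeed, (\ref{relation}) gives $a_1=-ca_2+O(\rho^3)$, and $a_3,\ldots,a_6$ are
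$O(\rho^3)$. Hence $d=a_2v+O(\rho^3)$. As $2a_2=a_1^2-\sum t_j^2$ and
$a_1^2=O(\rho^4)$, we obtain
\begin{equation}\label{direction}
d=-\frac12\Big(\sum_j t_j^2\Big)v+O(\rho^3).
\end{equation}
Thus $\|d\|\leq\frac12\|v\|\rho^2+O(\rho^3)$, and comparison with (\ref{lower})
proves the first assertion.

For the second, take a small $\epsilon>0$, put $\beta=c-\epsilon$, and define
$\omega>0$ by $\omega^2=3-5\beta^2=10c\epsilon-5\epsilon^2$. In the polynomial
\[
(s+\beta)^4\big((s+\beta)^2+\omega^2\big)
\]
the coefficients of $s^5$ and $s^3$ are $6\beta$ and
$20\beta^3+4\beta\omega^2=12\beta$, so it is the closed-loop polynomial of a
real controller. Four of the $t_j$ equal $\epsilon$ and the other two are
$\epsilon\pm i\omega$. Therefore $\delta=\epsilon$, $\rho^2=O(\epsilon)$ and
$\sum t_j^2=-20c\epsilon+O(\epsilon^2)$. By (\ref{direction}),
$d=10c\epsilon v+O(\epsilon^{3/2})$. As $\epsilon\to0$ we have $d\to0$ and
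$\delta/\|d\|\to1/(10c\|v\|)=\tau^*$. \qed

\medskip

Inequality (\ref{upper}) also accounts for some of the fragility observed in
\cite{HO}. Every small error $d$ in the controller moves at least one pole by a
distance of $\sqrt{\|d\|/(6K)}$ or more.

\section{Concluding Remarks}\label{conclusions}

Several ingredients of the proof come from earlier work. The shift $t=s+c$ is
that of \cite{HO}, and the coefficients in (\ref{relation}) are, up to scale,
the multipliers found there by solving an adjoint system. When a multiple root
splits within a half-plane, the first two coefficients of the perturbation
control the others; this principle underlies the tangent cone calculations of
Levantovskii \cite{Lev} and of Burke and Overton \cite{BO}. The simplification
here is identity (\ref{key}). It bounds the abscissa directly, with no limiting
directions or duality, and it treats real and complex perturbations alike.

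Global optimality of (\ref{star}) is also known. It was announced in \cite{HO}
and credited there to Blondel and Overton. It follows from a theorem of
Blondel, G\"urb\"uzbalaban, Megretski and Overton \cite{BGMO}, whose viewpoint
we adopted in Section \ref{second}: among complex monic polynomials of a given
degree subject to one affine constraint, the abscissa is minimized by a
polynomial with a single distinct root. That statement identifies a minimizer
but does not give the growth estimate (\ref{sharp}).

For this plant, global optimality can be checked in a few lines by borrowing
from \cite{BLO} the use of the Gauss--Lucas theorem, which says that the roots
of the derivative of a nonconstant polynomial lie in the convex hull of its
roots. By (\ref{expanded}), the third derivative of $p(x,y)$ is
$120s^3+60x_1s^2+24(x_0+2)s+12x_1$, so its roots satisfy
$\mu_1+\mu_2+\mu_3=5\mu_1\mu_2\mu_3$. If $\alpha(p(x,y))<-c$, then every
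$|\mu_j|$ exceeds $c$, and we reach the contradiction
\[
5=\Big|\frac1{\mu_1\mu_2}+\frac1{\mu_1\mu_3}+\frac1{\mu_2\mu_3}\Big|
<\frac{3}{c^2}=5 .
\]

\end{document}
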